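# Weighted prototype selection with rough kernels: a submodularity ratio free of data and dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype selection by optimal transport has a submodular objective on every dataset. Its kernel counterpart, which minimizes the maximum mean discrepancy (MMD) over non-negative weights, is only known to be weakly submodular. The known bound on its submodularity ratio tends to zero as two candidate points approach each other. We ask whether a suitable kernel removes this dependence on the data.

We prove that the Laplace kernel has submodularity ratio at least $1/49$ for every source set, target, bandwidth and dimension. Hence $\lceil 49k\ln(1/\epsilon)\rceil$ greedy prototypes come within $\epsilon$ of the squared MMD of the best $k$. The same ratio holds for the energy distance with probability weights. For the Matérn kernel of smoothness $\nu$, the worst-case ratio is $\Theta(1-\nu)$ if $\nu<1$ and zero if $\nu\ge1$. It is also zero for the Gaussian kernel, where greedy selection can need $\Omega(\epsilon^{-1/2})$ prototypes to come within $\epsilon$ of the best two.

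## 1 Introduction

Prototype selection asks for a few weighted points of a source set that summarize a target distribution. Gurumoorthy, Jawanpuria and Mishra [1] measure the quality of a summary by an optimal transport (OT) cost. Their framework, SPOT, has a submodular objective, so its greedy guarantee requires nothing of the data. They count this as an advantage over the earlier approach based on the MMD [2, 3].

With learned non-negative weights, the MMD objective is weakly submodular [3]. The bound on its ratio, however, rests on the smallest eigenvalues of principal submatrices of the Gram matrix. For a continuous kernel, one pair of nearly equal source points makes the bound vacuous. It therefore deteriorates as the source set grows in a bounded region.

This comparison leaves a question open. *Is there a universal kernel for which the weighted MMD objective, like the SPOT objective, has a submodularity ratio that does not depend on the data?* One might expect a negative answer, because every continuous kernel admits arbitrarily ill-conditioned Gram matrices. We show that the answer is positive, and that the ratio need not depend on the dimension either. Our contributions are the following.

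- We prove an explicit lower bound on the submodularity ratio for a class of rough kernels, which includes all Matérn kernels with $\nu<1$. For the Laplace kernel $e^{-\|x-y\|_2/\ell}$ the bound is $1/49$.
- We deduce that greedy selection approaches the best $k$ prototypes geometrically, and inherits every polynomial rate of the optimal selection. No eigenvalue, separation or incoherence assumption is needed.
- We extend the ratio bound to the energy distance, with weights on the simplex as in SPOT.
- We determine the worst-case ratio of every Matérn kernel up to an absolute constant factor. We also show that roughness and non-negativity of the weights are both needed.

Section 2 fixes notation and Section 3 presents the positive results. Section 4 compares them with earlier work. Section 5 gives the hard instances, and Section 6 concludes. All proofs are in the appendix.

## 2 Background

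### 2.1 Kernels

A symmetric kernel is positive semidefinite (PSD) if all its finite Gram matrices are. We write $A\preceq B$ if $B-A$ is PSD. **Products, powers and quotients of kernels are pointwise.** By the Schur product theorem, $A\preceq B$ implies $AD\preceq BD$ for every PSD kernel $D$.

Throughout, $\kappa$ is a PSD kernel on $\mathbb R^d$ with non-negative values and $\kappa(x,x)=1$. Its reproducing kernel Hilbert space is $H$, and $\kappa_x=\kappa(\cdot,x)$. A function $v$ belongs to $H$ with $\|v\|^2\le c$ if and only if $v(x)v(y)\preceq c\,\kappa(x,y)$ [4].

The Matérn kernel of smoothness $\nu>0$ and unit bandwidth is

$$\kappa(x,y)=\int_0^\infty e^{-\lambda\|x-y\|^2}\,\frac{\lambda^{-1-\nu}e^{-1/(4\lambda)}}{4^\nu\,\Gamma(\nu)}\,d\lambda. \tag{1}$$

The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-y\|}$. As $r=\|x-y\|\to0$, the quantity $1-\kappa$ is asymptotic to a positive multiple of $r^{2\nu}$, $r^2\ln(1/r)$ or $r^2$, according as $\nu<1$, $\nu=1$ or $\nu>1$ [5].

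### 2.2 Prototype selection

Let $X=\{x_i\}_{i=1}^m$ be the source set and $q=\sum_{j=1}^n q_j\delta_{y_j}$ the target distribution. Put $K_{ij}=\kappa(x_i,x_j)$ and $\mu_i=\sum_jq_j\kappa(x_i,y_j)$. For $P\subseteq[m]$, the weighted MMD objective of [3], recalled in [1, Section 2.2], is

$$f(P)=\max_{w\ge0,\ \operatorname{supp}(w)\subseteq P}\ \mu^\top w-\tfrac12w^\top Kw. \tag{2}$$

The function $f$ is monotone and $f(\emptyset)=0$. The squared MMD at the optimal weights is

$$E(P)=\min_{w\ge0,\ \operatorname{supp}(w)\subseteq P}\Big\|\sum_jq_j\kappa_{y_j}-\sum_iw_i\kappa_{x_i}\Big\|^2=E(\emptyset)-2f(P).$$

Note that $E(\emptyset)\le1$. We write $E_k^*=\min_{|P|\le k}E(P)$.

### 2.3 Submodularity

**Definition (Submodularity ratio [6]).** For disjoint sets $L,S$ with $f(L\cup S)>f(L)$, let

$$\alpha_{L,S}=\frac{\sum_{i\in S}\,[f(L\cup\{i\})-f(L)]}{f(L\cup S)-f(L)}.$$

A monotone function is submodular exactly when all these ratios are at least $1$. This is the case for the SPOT objective [1].

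## 3 Prototype selection with rough kernels

### 3.1 Problem formulation

Define the worst-case ratio of a kernel in dimension $d$ by

$$\alpha^*(\kappa,d)=\inf\ \alpha_{L,S}.$$

The infimum runs over all finite source sets in $\mathbb R^d$, all finitely supported targets, and all admissible $L,S$. We seek kernels with $\inf_d\alpha^*(\kappa,d)>0$.

**Definition (Rough kernel).** Let $0<\nu<1$. A kernel is *$\nu$-rough* if $\kappa(x,y)=\varphi(\|x-y\|^2)$, where

$$\varphi(u)=\int_0^\infty e^{-\lambda u}\rho(\lambda)\,d\lambda$$

for a probability density $\rho$ such that $\lambda^{1+\nu}\rho(\lambda)$ is non-decreasing.

By (1), the Matérn kernel of smoothness $\nu<1$ is $\nu$-rough. The class is closed under changes of bandwidth and under mixtures. Thus every scale mixture of Laplace kernels is $\tfrac12$-rough. Examples are $1/(1+r)$ and $e^{-r^a}$ with $0<a\le1$. We use the constants

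$$\beta=\frac{\nu}{1-\nu},\qquad C_\nu=42+6\beta,\qquad \alpha_\nu=\frac1{C_\nu+1}=\frac{1-\nu}{43-37\nu}.$$

In particular, $\alpha_{1/2}=1/49$.

### 3.2 An equivalent representation of the objective

Duality turns (2) into an obstacle problem.

**Lemma 3.1 (Obstacle form).** *Let $\mu\in\mathbb R^m$ be arbitrary. The maximum in (2) is attained at some $w$, and*

$$2f(P)=\min\{\|u\|^2:\ u\in H,\ u(x_i)\ge\mu_i\text{ for all }i\in P\}.$$

*The minimum is attained at $u_P=\sum_iw_i\kappa_{x_i}$, and $u_P(x_i)=\mu_i$ whenever $w_i>0$.*

To bound $\alpha_{L,S}$ from below, we must merge the corrections $u_{L\cup\{i\}}-u_L$, $i\in S$, into a single correction of comparable total cost. Adding them fails, because the correction for one point may be negative at another. In Gaussian process language, the posterior covariance given $L$ can have negative entries.

The next lemma is our main tool. It replaces a posterior covariance by a kernel with the same diagonal and no negative entries, at a bounded price in norm.

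**Lemma 3.2 (Non-negative substitute).** *Let $\kappa$ be $\nu$-rough. Let $T$ be a self-adjoint operator on $H$ with $\delta I\preceq T\preceq I$ for some $\delta>0$. Define*

$$R(x,y)=\langle T\kappa_x,\kappa_y\rangle,\qquad M=\frac{R}{1-\kappa+R},\qquad G=RM=\frac{R^2}{1-\kappa+R}.$$

*Then:*

1. *$M$ is PSD and $M(x,x)=1$ for all $x$.*
2. *$G$ is PSD, $G(x,y)\ge0$, and $G(x,x)=R(x,x)$ for all $x,y$.*
3. *$G\preceq C_\nu\,\kappa$.*

Squaring $R$ removes its signs, but it also squares the diagonal, which is small near $L$. The denominator restores the diagonal at all scales at once. The substance of the lemma is part 3, whose constant is independent of $T$, $\delta$ and $d$.

### 3.3 Submodularity ratio and greedy selection

**Theorem 3.3 (Data-independent ratio).** *Let $\kappa$ be $\nu$-rough. For every dimension $d$, every source set $X\subset\mathbb R^d$, every $\mu\in\mathbb R^m$ and all disjoint $L,S\subseteq[m]$,*

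$$\sum_{i\in S}[f(L\cup\{i\})-f(L)]\ \ge\ \alpha_\nu\,[f(L\cup S)-f(L)].$$

*In particular, the Laplace kernel has $\alpha^*(\kappa,d)\ge1/49$ for every $d$ and every bandwidth.*

The vector $\mu$ is arbitrary. The theorem therefore also covers continuous targets and estimated kernel means.

The greedy algorithm starts from $P_0=\emptyset$. It forms $P_{t+1}$ by adding an index that maximizes $f(P_t\cup\{i\})$, and sets $P_{t+1}=P_t$ if none remains. This is ProtoGreedy [3], or equivalently the SPOTgreedy rule [1] with batch size one applied to (2).

**Theorem 3.4 (Performance bounds).** *Let $\kappa$ be $\nu$-rough, and let $P^*$ maximize $f$ over sets of size at most $k$. For every $t\ge0$,*

$$f(P_t)\ge\big(1-e^{-\alpha_\nu t/k}\big)f(P^*)\qquad\text{and}\qquad E(P_t)\le E_k^*+e^{-\alpha_\nu t/k}E(\emptyset).$$

*Moreover, suppose that $E(\emptyset)\le A$ and $E_k^*\le Ak^{-r}$ for all $k\ge1$, where $A,r>0$. Then, for all $t\ge1$,*

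$$E(P_t)\le2A\Big(\frac{8(r+1)}{\alpha_\nu}\Big)^r\,t^{-r}.$$

At $t=k$ the resulting factor is small. The value of the theorem lies in the geometric decay in $t/k$, which has the same form as for a submodular function.

### 3.4 The energy distance as a limiting case

SPOT requires the weights to sum to one. To match this, fix $0<\nu<1$. For probability measures $w,q$ with $w-q=\sum_a\xi_a\delta_{z_a}$, the energy distance [7] with exponent $2\nu$ is

$$D(w,q)=-\sum_{a,b}\xi_a\xi_b\,\|z_a-z_b\|^{2\nu}.$$

For $P\neq\emptyset$, let $\mathcal E(P)$ be the minimum of $D(w,q)$ over probability measures $w$ on $\{x_i:i\in P\}$.

**Corollary 3.5.** *For all disjoint $L,S$ with $L\ne\emptyset$,*

$$\sum_{i\in S}[\mathcal E(L)-\mathcal E(L\cup\{i\})]\ \ge\ \alpha_\nu\,[\mathcal E(L)-\mathcal E(L\cup S)].$$

For the usual energy distance ($2\nu=1$), the constant is again $1/49$.

## 4 Related works and discussion

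**Submodularity of MMD objectives.** Kim, Khanna and Koyejo [2] prove submodularity of the equal-weight objective under conditions on the kernel matrix. They raise the question of the role of the kernel. The closest result to ours is the weak submodularity theorem of Gurumoorthy, Dhurandhar, Cecchi and Aggarwal [3] for the objective (2). It extends the spectral arguments of [6, 8] to non-negative weights. Its restricted concavity parameter is at most $1-\kappa(x_i,x_j)$ for any two source points. For rough kernels, Theorem 3.3 replaces this parameter by a constant.

Exact submodularity is known for variance reduction in Gaussian fields built from graph Laplacians [9]. On the OT side, submodular guarantees have recently been obtained for uniformly weighted prototypes [10].

**Greedy kernel quadrature.** For unconstrained weights, Huszár and Duvenaud [11] obtain an additive form of approximate submodularity. Khanna, Hodgkinson and Mahoney [12] compete with the best $k$ nodes after $k\ln(1/\epsilon)$ steps times a restricted condition number. Pronzato [13] gives bounds of order $1/t$ on the excess squared MMD for several greedy methods. The recent preprint [14] proves optimal rates in fixed dimension for sequential Bayesian quadrature with Sobolev kernels and doubling measures. Theorem 3.4 compares with the optimum of the given instance, and involves neither a condition number, nor the dimension, nor regularity of the target.

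**Sources of the method.** Lemma 3.1 is standard quadratic programming duality. It presents $f$ as a capacity, so Theorem 3.3 can be read as a weak form of Choquet's strong subadditivity [15].

The proof of Lemma 3.2 borrows from the theory of complete Nevanlinna–Pick kernels [16, 17]. From there we take kernels of the form $1/(1-\Pi)$, and the use of positivity of $(1-\kappa)Q$ to obtain contractive multipliers of a kernel $Q$. Estimating a norm through a radial derivative is also classical for analytic function spaces. Theorem 3.4 follows from the ratio bound by the usual recursion [18, 6]. We are not aware of an earlier form of Lemma 3.2 or Theorem 3.3.

## 5 Hard instances

Our claims concern the worst case, so we test them on explicit instances rather than by experiment.

### 5.1 The role of smoothness

Let $\kappa$ be strictly positive definite and let $L$ be a finite set of points. Write $R_L(x,y)$ for the inner product of the components of $\kappa_x$ and $\kappa_y$ orthogonal to $\{\kappa_z:z\in L\}$. This is the posterior covariance given $L$.

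**Lemma 5.1 (Two-point test).** *For distinct $x,y\notin L$,*

$$\alpha^*(\kappa,d)\le1+\frac{R_L(x,y)}{\sqrt{R_L(x,x)R_L(y,y)}}.$$

**Theorem 5.2 (Threshold in smoothness).** *The following hold for every bandwidth.*

1. *For the Matérn kernel with $0<\nu<1$ and every $d\ge1$,*
$$\frac{1-\nu}{43}\ \le\ \alpha^*(\kappa,d)\ \le\ \min\Big\{3(1-\nu),\ \ 2-2^\nu\,\frac{d-1}{d}\Big\}.$$
2. *For Matérn kernels with $\nu\ge1$ and for the Gaussian kernel, $\alpha^*(\kappa,d)=0$ for every $d\ge1$.*
3. *For the kernel $e^{-\|x-y\|_1}$, $\alpha^*(\kappa,d)=0$ for every $d\ge2$.*

Thus the best dimension-free constant for the Laplace kernel lies between $1/49$ and $2-\sqrt2$. Part 3 shows that the Euclidean norm in this kernel matters.

### 5.2 Greedy selection with the Gaussian kernel

The experiments of [1, 3] use the Gaussian kernel. For this kernel the conclusion of Theorem 3.4 itself fails.

**Theorem 5.3.** *For every $N\ge1$ there is an instance in $\mathbb R^{N+1}$ with the Gaussian kernel such that $E_2^*=0$, while every greedy run has $E(P_N)\ge1/(600N^2)$.*

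The target in this instance is supported on two source points. With the Laplace kernel on the same data, Theorem 3.4 gives $E(P_N)\le e^{-N/98}$.

### 5.3 The role of non-negative weights

Non-negativity was imposed in [3] to make the weights interpretable. It is also essential to Theorem 3.3.

**Lemma 5.4.** *If the constraint $w\ge0$ is removed from (2), the worst-case ratio of the Laplace kernel is zero for every $d\ge4$, even for targets with a single atom.*

## 6 Conclusion

A greedy guarantee free of assumptions on the data is not special to optimal transport. Up to a constant in the exponent, the weighted MMD has one too, provided the kernel is rough and the weights are non-negative. Within the Matérn family, the worst-case submodularity ratio is positive exactly when $\nu<1$.

**Future works.** We leave the following questions open.

- We have not optimized the constants. Is the dimension-free ratio of the Matérn kernel equal to $2-2^\nu$? Does it at least tend to $1$ as $\nu\to0$?
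- Theorem 3.4 concerns the largest-gain rule, which solves one quadratic program per candidate. It does not cover the cheaper largest-gradient rule of ProtoDash [3]. Which inexpensive rules keep the geometric rate?

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

The matrix $K$ has non-negative entries and unit diagonal. Hence $w^\top Kw\ge\|w\|_2^2$ for $w\ge0$, and a maximizer $w$ exists. The optimality conditions state that $u_P(x_i)\ge\mu_i$ for $i\in P$, with equality if $w_i>0$. Therefore $\|u_P\|^2=\mu^\top w=2f(P)$.

Any feasible $u$ satisfies $\langle u,u_P\rangle=\sum_iw_iu(x_i)\ge\mu^\top w=\|u_P\|^2$. By Cauchy–Schwarz, $\|u\|\ge\|u_P\|$. ∎

### A.2 Proof of Lemma 3.2

Let $\Pi=\kappa-R$. This is the PSD kernel of the operator $I-T$, and $|\Pi|\le1-\delta$. Hence

$$Z=\frac1{1-\Pi}=\sum_{j\ge0}\Pi^j$$

is PSD, with values in $(0,1/\delta]$. We have $M=RZ$, $G=R^2Z$ and $1-\Pi(x,x)=R(x,x)$. Parts 1 and 2 follow.

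For part 3 we introduce a scale variable, compare mixed derivatives in that variable, and integrate.

**Step 1: Adding a scale variable.** Let $\widetilde H$ be the complex $L^2$ space of the measure $\rho(\lambda)\,d\lambda\otimes\mathcal N(0,I_d)(dg)$, regarded as a real Hilbert space. For $x\in\mathbb R^d$ and $t\ge0$, put

$$\Phi(x,t)(\lambda,g)=e^{-\lambda t}\,e^{\mathrm i\sqrt{2\lambda}\,g\cdot x}.$$

Then

$$\langle\Phi(x,t),\Phi(y,t')\rangle=\varphi(u),\qquad u=\|x-y\|^2+t+t'.$$

The map $t\mapsto\Phi(x,t)$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. It tends to $0$ as $t\to\infty$.

Embed $H$ isometrically in $\widetilde H$ by $\kappa_x\mapsto\Phi(x,0)$, and extend $T$ by the identity on the orthogonal complement. The formulas for $\kappa,R,\Pi,Z,M,G$, with $\Phi(x,t)$ in place of $\kappa_x$, now define PSD kernels on $\mathbb R^d\times[0,\infty)$. We keep the same names. We still have $0<Z\le1/\delta$. On the diagonal, $M=R/(1-\kappa+R)\le1$, so $|M|\le1$ everywhere.

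In Steps 2 to 4 all kernels are restricted to $t,t'>0$. Subscripts $1$ and $2$ denote derivatives in $t$ and $t'$. Put $Q=\kappa_{12}=\varphi''(u)$, and note that $\kappa_1=\kappa_2=\varphi'(u)$.

**Step 2: An inequality for derivatives.** Let $A$ be a PSD kernel that is smooth in $(t,t')$. Taking limits of difference quotients shows that the block kernel

$$\begin{pmatrix}A&A_2\\A_1&A_{12}\end{pmatrix}$$

is PSD. So there are Hilbert space vectors $a(z),\dot a(z)$, indexed by $z=(x,t)$, such that

$$A(z,z')=\langle a(z),a(z')\rangle,\quad A_1(z,z')=\langle\dot a(z),a(z')\rangle,\quad A_{12}(z,z')=\langle\dot a(z),\dot a(z')\rangle.$$

Let $B$ be another such kernel, with vectors $b,\dot b$, and let $\theta>0$. The Gram kernels of $\theta^{1/2}\dot a\otimes b\mp\theta^{-1/2}a\otimes\dot b$ are PSD. Expanding them gives

$$\pm(A_1B_2+A_2B_1)\ \preceq\ \theta\,A_{12}B+\theta^{-1}AB_{12}. \tag{3}$$

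In particular,

$$\pm R_1R_2\preceq RR_{12}. \tag{4}$$

Also, $R_{12}$ and $\Pi_{12}$ are PSD, and their sum is $Q$.

**Step 3: Two consequences of roughness.** We claim that

$$MQ\preceq Q\qquad\text{and}\qquad Z\,\varphi'(u)^2\preceq\beta Q. \tag{5}$$

Each $e^{-\lambda u}$ is a PSD kernel. Hence the Laplace transform of a non-negative function, evaluated at $u$, is a PSD kernel whenever it is finite for $u>0$.

The kernel $Q$ is the transform of $\eta(\lambda)=\lambda^2\rho(\lambda)$, which is non-decreasing. The kernel $\kappa Q$ is the transform of the convolution $\rho*\eta$. Since $\rho$ is a probability density, $\rho*\eta\le\eta$. Thus $(1-\kappa)Q$ is PSD. As $1-M=(1-\kappa)Z$, we obtain

$$Q-MQ=Z\cdot(1-\kappa)Q\succeq0.$$

This is the first claim. By induction, $M^jQ\preceq Q$ for all $j\ge0$.

For the second claim, monotonicity of $\lambda^{1+\nu}\rho(\lambda)$ gives

$$\int_\lambda^\infty\rho(s)\,ds\ge\frac{\lambda\rho(\lambda)}{\nu},\qquad\int_0^\lambda s\rho(s)\,ds\le\frac{\lambda^2\rho(\lambda)}{1-\nu}.$$

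Taking Laplace transforms yields

$$-\varphi'(u)\preceq\nu\,\frac{1-\varphi(u)}{u},\qquad\frac{-\varphi'(u)}{u}\preceq\frac{Q}{1-\nu}.$$

The kernel $-\varphi'/(1-\varphi)=(-\varphi')\sum_j\kappa^j$ is PSD. Multiply the first relation by it and then apply the second. This gives $\varphi'^2/(1-\varphi)\preceq\beta Q$. Finally, $0\preceq\Pi\preceq\kappa$ implies $\Pi^j\preceq\kappa^j$, so $Z\preceq1/(1-\varphi)$. Since $\varphi'^2$ is PSD, the second claim follows.

**Step 4: Bounding $G_{12}$.** We first bound $V=R^2Z_{12}$. Differentiating $Z$ gives

$$Z_1=Z^2\Pi_1,\qquad Z_2=Z^2\Pi_2,\qquad Z_{12}=Z^2\Pi_{12}+2Z^3\Pi_1\Pi_2.$$

From $\varphi'^2=(\Pi_1+R_1)(\Pi_2+R_2)$ we have

$$\Pi_1\Pi_2=\varphi'^2-R_1R_2-(R_1\Pi_2+R_2\Pi_1).$$

Substituting, we obtain the identity

$$V=M^2\Pi_{12}+2M^2Z\varphi'^2-2M^2Z\,R_1R_2-2R^2Z\,(R_1Z_2+R_2Z_1).$$

We bound the last three terms using (5), (4), and (3) with $\theta=4$:

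$$\begin{aligned}
2M^2Z\varphi'^2&\preceq2\beta M^2Q\preceq2\beta Q,\\
-2M^2Z\,R_1R_2&\preceq2M^3R_{12}\preceq2Q,\\
-2R^2Z\,(R_1Z_2+R_2Z_1)&\preceq8M^2R_{12}+\tfrac12MV.
\end{aligned}$$

Moreover, $M^2(\Pi_{12}+8R_{12})\preceq8M^2Q\preceq8Q$. Altogether,

$$V\preceq(10+2\beta)\,Q+\tfrac12MV.$$

Iterating this relation and using $M^jQ\preceq Q$ gives $V\preceq(20+4\beta)Q+2^{-j}M^jV$ for every $j$. The last term tends to zero pointwise because $|M|\le1$. Therefore

$$V\preceq(20+4\beta)\,Q.$$

Next, $(R^2)_{12}=2RR_{12}+2R_1R_2\preceq4RR_{12}$ by (4). Apply the product rule to $G=R^2Z$, and use (3) with $A=R^2$, $B=Z$ and $\theta=2$:

$$G_{12}\ \preceq\ 3(R^2)_{12}Z+\tfrac32V\ \preceq\ 12MR_{12}+\tfrac32V\ \preceq\ (42+6\beta)\,Q=C_\nu\,\kappa_{12}.$$

**Step 5: Integration.** Fix finitely many points $z_a\in\mathbb R^d$ and reals $\xi_a$. Put

$$h(t,t')=\sum_{a,b}\xi_a\xi_b\,(C_\nu\kappa-G)\big((z_a,t),(z_b,t')\big).$$

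By Step 4, $h_{12}$ is a continuous PSD kernel on $(0,\infty)$. Hence, for $0<t_0<t_1$,

$$0\le\int_{t_0}^{t_1}\!\!\int_{t_0}^{t_1}h_{12}\,dt\,dt'=h(t_0,t_0)-2h(t_0,t_1)+h(t_1,t_1).$$

As $t_1\to\infty$ the last two terms vanish, since $\Phi(z_a,t_1)\to0$ and $Z$ is bounded. Letting $t_0\to0$ gives $h(0,0)\ge0$. This is part 3. ∎

### A.3 Proof of Theorem 3.3

Let $w$ be optimal for $L$, and put $A=\operatorname{supp}(w)$ and $u=u_L$. For $i\in S$, put

$$v_i=u_{L\cup\{i\}}-u,\qquad a_i=v_i(x_i).$$

For $l\in A$ we have $u(x_l)=\mu_l\le u_{L\cup\{i\}}(x_l)$, so $v_i(x_l)\ge0$. Define the non-negative numbers

$$\tau=\sum_{i\in S}\|v_i\|^2,\qquad B=\sum_{i\in S}\sum_{l\in A}w_l\,v_i(x_l).$$

For every $v\in H$,

$$\|u+v\|^2-\|u\|^2=\|v\|^2+2\sum_{l\in A}w_l\,v(x_l). \tag{6}$$

Lemma 3.1 therefore gives

$$2\sum_{i\in S}[f(L\cup\{i\})-f(L)]=\tau+2B. \tag{7}$$

**Step 1: One operator for all corrections.** Fix $\epsilon>0$. For $l\in A$, put

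$$W_l=\epsilon+\sum_{i\in S}v_i(x_l),\qquad\omega_l=w_l/W_l.$$

Define $J:\mathbb R^A\to H$ by $Je_l=\sqrt{\omega_l}\,\kappa_{x_l}$. Let $T=(I+JJ^*)^{-1}$, so that $T=I$ if $A$ is empty. Let $R,M,G$ be the kernels of Lemma 3.2 for this operator.

By Cauchy–Schwarz, $a_i^2\le\langle T^{-1}v_i,v_i\rangle\,R(x_i,x_i)$. Since $G$ and $R$ have the same diagonal and $0\le v_i(x_l)\le W_l$,

$$\sum_{i\in S}\frac{a_i^2}{G(x_i,x_i)}\le\sum_{i\in S}\Big(\|v_i\|^2+\sum_{l\in A}\omega_l\,v_i(x_l)^2\Big)\le\tau+B. \tag{8}$$

Also, $J^*TJ\preceq I$. This says that the Gram matrix of $R$ on $A$ is at most $\operatorname{diag}(1/\omega_l)$. Multiply entrywise by $M$, which is PSD with unit diagonal. We obtain

$$\big(G(x_l,x_{l'})\big)_{l,l'\in A}\preceq\operatorname{diag}(1/\omega_l). \tag{9}$$

**Step 2: Merging the corrections.** Let $G_S$ be the Gram matrix of $G$ on $S$. It has non-negative entries and a positive diagonal. Hence $2a^\top p-p^\top G_Sp$ has a maximizer $p$ over $p\ge0$. The optimality conditions give $G_Sp\ge a$ and

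$$N:=p^\top G_Sp=a^\top p.$$

Discarding the off-diagonal entries and using (8),

$$N=2a^\top p-p^\top G_Sp\le\sum_{i\in S}\big(2a_ip_i-G(x_i,x_i)\,p_i^2\big)\le\tau+B. \tag{10}$$

Put $v=\sum_{i\in S}p_i\,G(\cdot,x_i)$. Then $v\ge0$ everywhere, and $v(x_i)\ge a_i$ for $i\in S$. It follows that $u+v\ge u\ge\mu$ on $L$, and $(u+v)(x_i)\ge u_{L\cup\{i\}}(x_i)\ge\mu_i$ for $i\in S$.

**Step 3: The cost of the merged correction.** Cauchy–Schwarz for the PSD kernel $G$ gives $v(x)v(y)\preceq N\,G(x,y)$. By part 3 of Lemma 3.2, $v\in H$ and $\|v\|^2\le C_\nu N$.

Combine the same kernel inequality with (9), and test against the vector $(\omega_lv(x_l))_{l\in A}$. This gives $\sum_{l\in A}\omega_lv(x_l)^2\le N$. Since $w_l=\omega_lW_l$,

$$2\sum_{l\in A}w_l\,v(x_l)\le\sum_{l\in A}\omega_l\,v(x_l)^2+\sum_{l\in A}w_lW_l\le N+B+\epsilon\|w\|_1.$$

By Step 2, $u+v$ is feasible for $L\cup S$ in Lemma 3.1. Using (6) and (10),

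$$2[f(L\cup S)-f(L)]\le(C_\nu+1)N+B+\epsilon\|w\|_1\le(C_\nu+1)(\tau+2B)+\epsilon\|w\|_1.$$

Let $\epsilon\to0$ and compare with (7). ∎

### A.4 Proof of Theorem 3.4

Write $\alpha=\alpha_\nu$ and $g_t=\max\{f(P^*)-f(P_t),0\}$. If $g_t>0$, apply Theorem 3.3 with $L=P_t$ and $S=P^*\setminus P_t$. Some index then has gain at least $\alpha g_t/k$. Hence $g_{t+1}\le(1-\alpha/k)g_t$, and by monotonicity this also holds when $g_t=0$. The bound on $f(P_t)$ follows.

Since $E(P_t)-E_k^*\le2g_t\le E(P_t)$, we also get

$$E(P_{t'+t})\le E_k^*+e^{-\alpha t/k}E(P_{t'})\qquad\text{for all }t,t'\ge0\text{ and }k\ge1. \tag{11}$$

Taking $t'=0$ gives the second bound.

For the last claim, let $c=(r+1)/\alpha$ and $z_t=t^rE(P_t)$. If $t\ge c$, use (11) with $t'=t$ and $k=\lfloor t/c\rfloor\ge t/(2c)$. Then $e^{-\alpha t/k}\le2^{-r-1}$, so

$$z_{2t}\le A(4c)^r+z_t/2.$$

If $t<c$, the same inequality holds because $z_{2t}\le A(2c)^r$. Since $z_1\le A$, induction gives $z_t\le2A(4c)^r$ whenever $t$ is a power of two. For general $t$, round down to a power of two and use monotonicity of $E$. This costs a factor $2^r$. ∎

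### A.5 Proof of Corollary 3.5

Use the Matérn kernel of smoothness $\nu$ and bandwidth $\ell\to\infty$, and write $E_\ell$ for its error function. On the finitely many source and target points,

$$\kappa(z,z')=1-\epsilon_\ell\big(\|z-z'\|^{2\nu}+o(1)\big),$$

where $\epsilon_\ell\downarrow0$. Hence, uniformly over bounded non-negative weights $w$,

$$\epsilon_\ell^{-1}\operatorname{MMD}^2(w,q)=\epsilon_\ell^{-1}(\|w\|_1-1)^2+D(w,q)+o(1), \tag{12}$$

where $D$ is defined by the same quadratic formula as before.

Fix $P\neq\emptyset$. Inserting the optimal probability weights in (12) gives $\limsup E_\ell(P)/\epsilon_\ell\le\mathcal E(P)$.

The MMD-optimal weights satisfy $w^\top Kw=2f(P)\le1$, so they stay bounded. By (12) and the upper bound just proved, their total mass tends to $1$. Every limit point is therefore a probability vector on $P$, and (12) gives $\liminf E_\ell(P)/\epsilon_\ell\ge\mathcal E(P)$.

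Thus $E_\ell(P)/\epsilon_\ell\to\mathcal E(P)$. Write Theorem 3.3 in terms of $E_\ell$, divide by $\epsilon_\ell$, and pass to the limit. ∎

### A.6 Proof of Lemma 5.1

Write the components of $\kappa_x,\kappa_y$ orthogonal to $\{\kappa_z:z\in L\}$ as $\sigma_xe_x$ and $\sigma_ye_y$, with unit vectors $e_x,e_y$. By strict positive definiteness, $\sigma_x,\sigma_y>0$ and $c=\langle e_x,e_y\rangle>-1$.

Take the source set $L\cup\{x,y\}$ and the target

$$N\sum_{z\in L}\delta_z+\delta_x/\sigma_x+\delta_y/\sigma_y.$$

Normalizing the target to mass one does not change any ratio.

Consider the unconstrained least-squares weights on $L$, $L\cup\{x\}$, $L\cup\{y\}$ and $L\cup\{x,y\}$. On $L$ they equal $N$ plus constants independent of $N$. On $x$ they equal $(1+c)/\sigma_x$ or $1/\sigma_x$, and similarly on $y$. For large $N$ they are all positive, so they solve (2).

The residual at $L$ is $e_x+e_y$. Adding $x$ or $y$ alone lowers $E$ by $(1+c)^2$. Adding both lowers it by $2(1+c)$. The ratio is $1+c$. ∎

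### A.7 Proof of Theorem 5.2

The lower bound is Theorem 3.3. For the upper bounds we apply Lemma 5.1 to three configurations and let $h\to0$. For a radial kernel, let $\psi(r)$ be the value of $1-\kappa$ at distance $r$. Put $\bar\nu=\min\{\nu,1\}$, with $\bar\nu=1$ for the Gaussian kernel. Then $\psi(cr)/\psi(r)\to c^{2\bar\nu}$ as $r\to0$.

*First configuration.* Take $L=\{0\}$ and $x,y=\pm he_1$. Then

$$R_L(x,x)=R_L(y,y)=2\psi(h)-\psi(h)^2,\qquad R_L(x,y)=R_L(x,x)-\psi(2h).$$

Hence $\alpha^*\le2-2^{2\bar\nu-1}\le(2\ln4)(1-\bar\nu)\le3(1-\bar\nu)$. This proves part 2 and the first upper bound of part 1.

*Second configuration.* The remaining bound of part 1 is trivial for $d=1$. For $d\ge2$, take $L=\{he_2,\dots,he_d\}$ and $x,y=\pm he_1$. All pairs other than $\{x,y\}$ are at distance $\sqrt2h$. With $b=1-\psi(\sqrt2h)$,

$$R_L(x,x)=R_L(y,y)=1-\frac{(d-1)b^2}{1+(d-2)b}\sim\frac d{d-1}\,\psi(\sqrt2h).$$

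Again $R_L(x,y)=R_L(x,x)-\psi(2h)$. The correlation therefore tends to

$$1-2^\nu\,\frac{d-1}{d}. \tag{13}$$

*Third configuration.* For the kernel $e^{-\|x-y\|_1}$, take $L=\{he_1,he_2\}$, $x=0$ and $y=he_1+he_2$. With $b=e^{-2h}$,

$$R_L(x,x)=R_L(y,y)=\frac{1-b}{1+b},\qquad R_L(x,y)=-b\,\frac{1-b}{1+b}.$$

The correlation is $-b$, which tends to $-1$. This proves part 3. ∎

### A.8 Proof of Theorem 5.3

After rescaling, $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Put $\delta=1/(500N)$ and $\eta=20\delta\le0.04$. Choose $h,h'>0$ such that $a=e^{-h^2/2}$ and $b=e^{-h'^2/2}$ satisfy

$$a^2=\frac1{1+\delta},\qquad b^2=1-\eta.$$

Let $e_0,\dots,e_N$ be the standard basis. The target is uniform on $y_\pm=\pm h'e_0$. The source consists of $y_\pm$ and the decoys $x_j=he_j$, $1\le j\le N$. Clearly $E_2^*=0$.

Comparing inner products, we can write

$$\kappa_{x_j}=a\,g_0+\sqrt{1-a^2}\,g_j,\qquad\kappa_{y_\pm}=b\,g_0+c\,g'\pm\sigma g''$$

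with orthonormal vectors $g_0,\dots,g_N,g',g''$. Here $c^2=\eta^2/2$ and $\sigma^2=\eta-\eta^2/2$. The target mean is $bg_0+cg'$.

Its projection onto the span of $t$ decoys has equal, non-negative weights. The residual $r_t$ has squared norm

$$E_t=c^2+b^2\theta_t,\qquad\theta_t=\frac{\delta}{\delta+t}.$$

The component of $\kappa_{y_\pm}$ orthogonal to these decoys is $r_t\pm\sigma g''$. So adding $y_+$ or $y_-$ lowers the error by at most $E_t^2/(E_t+\sigma^2)$. Adding a decoy lowers it by $b^2(\theta_t-\theta_{t+1})=b^2\theta_t\theta_{t+1}/\delta$.

For $t=0$, a decoy gains $(1-\eta)/(1+\delta)\ge1-1.05\eta$. A target point gains at most $(1-\eta+\eta^2/2)^2\le1-1.9\eta$.

For $1\le t<N$, we have $b^2\theta_t\ge0.96\,\delta/N=480\delta^2\ge c^2$. Thus $E_t\le2b^2\theta_t$. Since $\sigma^2\ge\eta/2$, a target point gains at most $8b^2\theta_t^2/\eta=0.4\,b^2\theta_t^2/\delta$. Since $\theta_{t+1}\ge\theta_t/2$, a decoy gains at least $0.5\,b^2\theta_t^2/\delta$.

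The first $N$ greedy choices are therefore all decoys, and $E(P_N)\ge b^2\theta_N\ge1/(600N^2)$. ∎

### A.9 Proof of Lemma 5.4

For $\nu=1/2$ and $d\ge4$, the limit (13) is negative. So there are a finite set $L$ and points $x,y\notin L$ with $R_L(x,y)<0$.

Take the target $\delta_y$. With signed weights, the residual at $L$ is the continuous function $r=R_L(\cdot,y)$, and $r(x)<0<r(y)$. Since $\mathbb R^d\setminus L$ is connected, there are points $z_j\to z$ in this set with $r(z_j)>0$ and $r(z)=0$.

Take the source set $L\cup\{z,z_j\}$ and $S=\{z,z_j\}$. Adding $z$ leaves the residual unchanged. Adding $z_j$ lowers the error by $r(z_j)^2/R_L(z_j,z_j)$. Adding both lowers it by $r(z_j)^2/R_{L\cup\{z\}}(z_j,z_j)$. Hence

$$\alpha_{L,S}=\frac{R_{L\cup\{z\}}(z_j,z_j)}{R_L(z_j,z_j)}.$$

The numerator tends to $0$, while the denominator tends to $R_L(z,z)>0$. ∎

## References

[1] K. S. Gurumoorthy, P. Jawanpuria, B. Mishra. SPOT: A framework for selection of prototypes using optimal transport. arXiv:2103.10159, 2021.

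[2] B. Kim, R. Khanna, O. Koyejo. Examples are not enough, learn to criticize! Criticism for interpretability. NeurIPS, 2016.

[3] K. S. Gurumoorthy, A. Dhurandhar, G. Cecchi, C. Aggarwal. Efficient data representation by selecting prototypes with importance weights. ICDM, 2019. arXiv:1707.01212.

[4] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68, 1950.

[5] M. L. Stein. *Interpolation of Spatial Data*. Springer, 1999.

[6] A. Das, D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. ICML, 2011.

[7] G. J. Székely, M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

[8] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.* 46, 2018.

[9] Y. Ma, R. Garnett, J. Schneider. Σ-optimality for active learning on Gaussian random fields. NeurIPS, 2013.

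[10] P. Chanda, P. Agrawal, K. S. Gurumoorthy, G. Ramakrishnan, B. Mishra, P. Jawanpuria. UniPROT: Uniform prototype selection via partial optimal transport with submodular guarantees. arXiv:2604.10952, 2026.

[11] F. Huszár, D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. UAI, 2012. arXiv:1204.1664.

[12] R. Khanna, L. Hodgkinson, M. W. Mahoney. Geometric rates of convergence for kernel-based sampling algorithms. UAI, 2021. arXiv:1907.08410.

[13] L. Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564, 2021.

[14] *Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature*. arXiv:2612.30488, 2026.

[15] G. Choquet. Theory of capacities. *Ann. Inst. Fourier* 5, 1954.

[16] J. Agler, J. E. McCarthy. *Pick Interpolation and Hilbert Function Spaces*. AMS, 2002.

[17] S. McCullough, T. T. Trent. Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.* 178, 2000.

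[18] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 1978.
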